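\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\oL{\overline L}
\def\uL{\underline L}
\def\sd{\mathbin{\triangle}}

\title{The Price of Locality in Heterogeneous Dynamic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a planner can gain from the global structure of the compatibility network in a dynamic matching market. In homogeneous markets, the local Greedy and Patient Algorithms are known to be close to optimal, so the timing of matches matters far more than optimization over the network. We prove that heterogeneity can reverse this conclusion. For all large $p$ and $d$, we construct a market with at most $p$ agent types and density $d$ in which an online algorithm leaves at most a fraction $e^{-d/21}$ of the agents unmatched, while every local algorithm leaves a fraction $\Omega(\min\{1,p/d\})$ unmatched. The lower bound allows any fixed radius, knowledge of departures, unlimited memory, and feedback from the aggregate state of the market. It also holds for every algorithm under which a typical agent's compatibilities affect a vanishing fraction of the pool. Conversely, in every market a local algorithm comes within $2p/d$ of the optimal loss. The worst-case price of locality is therefore $\Theta(\min\{1,p/d\})$.
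\end{abstract}

\section{Introduction}

A clearinghouse such as a kidney exchange must decide when to match its agents and whom to match with whom. Agents arrive at random, few pairs are compatible, and an agent who waits too long is lost. The state of this control problem is an entire graph. The literature therefore concentrates on \emph{local} algorithms, which inspect only the neighborhood of the agent being matched.

The main justification for this focus comes from \citet{ALO}. In a homogeneous market of density $d$, the Greedy Algorithm, which matches agents on arrival, loses a fraction $\Theta(1/d)$ of them. The Patient Algorithm, which matches agents just before they depart, loses at most $e^{-d/2}/2$. No algorithm loses less than $e^{-d}/(d+1)$. The passage from polynomial to exponential loss is thus achieved by timing alone. \citet{KZ} obtain a similar picture in bipartite markets. \citet{DH} consider one easy-to-match type and several hard-to-match types. They describe both algorithms by ordinary differential equations (ODEs) for the pool sizes, and again find losses of order $1/d$ and $e^{-\Theta(d)}$.

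These results raise a question about the whole approach. In a general heterogeneous network, is some local algorithm always nearly optimal? One may have to tune priorities, look several steps into the graph, or steer the pool sizes by solving a control problem for an ODE. If such measures always sufficed, the design of large matching markets would reduce to the analysis of local rules.

We show that they do not suffice. We work with unweighted pairwise matches, a common departure rate, and a common compatibility probability, as \citet{DH} do. Only the graph of compatible types and the frequencies of the types are ours to choose. Within this model there are markets in which every local algorithm has loss of order at least $1/d$, although an online algorithm has exponentially small loss. When the number of types is proportional to $d$, every local algorithm loses a constant fraction of the agents.

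\subsection{Contributions and Outline}

\begin{itemize}
\item We prove an exponential separation between local and general online algorithms (Theorem \ref{thm:main}). In our markets, optimization over the network is worth as much as departure information is worth in a homogeneous market. Waiting and departure information, when used locally, are worth only a constant factor.
\item We show that every good algorithm in these markets is highly sensitive. Redrawing the compatibilities of one recent arrival changes, on average, a positive fraction of the pool within one unit of time.
\item We determine the largest possible excess loss of local algorithms. Over all networks with $p$ types and density $d$, it is $\Theta(\min\{1,p/d\})$ (Corollary \ref{cor:price}).
\item We show how compatibility constraints alone can impose loss budgets and holding costs on a planner. This allows us to embed a random covering problem in a stationary market.
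\end{itemize}

\noindent
Section \ref{sec:model} defines the model and the classes of algorithms. Section \ref{sec:main} gives the results and the construction. Section \ref{sec:related} reviews related work, and Section \ref{sec:conclusion} discusses limitations and open problems. The proofs are in the Appendix.

\section{A Model of Dynamic Matching with Arbitrary Types}
\label{sec:model}

\subsection{Agents and Compatibility}

A \emph{network} consists of a graph $\cH$ on $p$ types, with loops allowed, and a probability vector $(\lambda_i)$ on the types. The market starts empty. Agents arrive according to a Poisson process of rate $m$, and each independently has type $i$ with probability $\lambda_i$. Two agents whose types are adjacent in $\cH$ are compatible with probability $\alpha$, independently across pairs. Other pairs are incompatible. The \emph{density} is $d=\alpha m$. We write
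\[
n=1/\alpha=m/d,\qquad \nu_i=d\lambda_i ,
\]
so that type $i$ arrives at rate $\nu_i n$ and $\sum_i\nu_i=d$.

Each agent has an independent exponential lifetime of mean $1$. We call an agent \emph{living} from its arrival to the end of its lifetime, whether or not it has been matched. The \emph{pool} $\cS_t$ is the set of living, unmatched agents at time $t$. An agent in the pool is \emph{critical} at the end of its lifetime, and it \emph{perishes} unless it is matched at that moment.

\subsection{Goal}

An \emph{online algorithm} specifies a possibly randomized rule for each $m$. It may match compatible agents in the pool at any time. It observes arrivals, types, and compatibilities among the agents who have arrived. It learns that an agent is critical when this happens, and it knows nothing else about the future. Its loss is
\[
L^{\rm alg}(m,T)=\frac{\E[\text{number of agents who perish in }[0,T]]}{mT}.
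\]
We write $\oL^{\rm alg}$ and $\uL^{\rm alg}$ for the upper and lower limits as $m,T\to\infty$ jointly, with the network and $d$ fixed.

\subsection{Local and Stable Algorithms}

Since our aim is a lower bound, we define locality generously.

\begin{definition}\label{def:local}
An online algorithm is \emph{local} if it has the following form for some integer $r\ge1$ and some $\zeta\in(0,1)$ that do not depend on $m$.
\begin{itemize}
\item Each agent carries a Poisson clock of rate $r$ and an unlimited memory, which initially holds its type, its arrival time and a private random seed. The \emph{events} of an agent are its arrival, the end of its lifetime, and the rings of its clock.
\item The algorithm acts only at events of agents in the pool. It then reads the event, the time, a public record, and the ball of radius $r$ around that agent in the compatibility graph of the pool, including all memories in the ball. It may rewrite these memories and match compatible pairs inside the ball.
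\item The public record contains the complete history of the market up to one time unit earlier. It also contains one broadcast bit for each multiple of $m^{\zeta-1}$ that has elapsed. This bit is an arbitrary function of the complete history at the time of broadcast.
\end{itemize}
\end{definition}

The Greedy and Patient Algorithms, with any priorities among types, are local with $r=1$. The broadcasts can announce all pool sizes every $m^{-1/2}$ time units, so feedback rules based on an ODE state observed at that resolution are also local. The parameters $r$ and $\zeta$ may depend on the network and on $d$, and computation is unrestricted.

Our second class places no restriction on what the algorithm reads. For an agent $a$, let $\cS_t^a$ be the pool obtained when all compatibilities of $a$ are redrawn independently. Everything else, including the algorithm's randomness, is held fixed.

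\begin{definition}\label{def:stable}
The \emph{influence} of an online algorithm is
\[
I(m)=\sup_{t\ge1}\ \frac1m\,\E\sum_{a\text{ arriving in }(t-1,t]}|\cS_t\sd\cS_t^a| .
\]
The algorithm is \emph{stable} if $I(m)=o(m)$.
\end{definition}

Every algorithm has $I(m)=O(m)$, so stability excludes only influence of the largest possible order.

\section{Main Results}
\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $\delta>0$, $p_0$ and $d_0$ with the following property. For all $p\ge p_0$ and $d\ge d_0$, there is a network with at most $p$ types in which, at density $d$,
\begin{itemize}
\item[(i)] an online algorithm has $\oL^{\rm alg}\le e^{-d/21}$;
\item[(ii)] every local algorithm and every stable algorithm has $\uL^{\rm alg}\ge\delta\min\{1,p/d\}$.
\end{itemize}
The bound in (ii) also holds for every algorithm with $I(m)\le\delta m/d^2$ for all large $m$.
\end{theorem}

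\subsection{The Network}
\label{sec:network}

Let $c=10^{12}$ and $s=c+5$. Let $R$ be a sufficiently large absolute integer constant, and let $K=R^{11}$. The network consists of $J$ identical \emph{cells} and two shared \emph{reservoirs}, $(B,Z)$ and $(B',Z')$. Each cell has its own \emph{core} types $V,C,W_1,\dots,W_K$ and its own \emph{probe} types $P_0,\dots,P_K$. We write $W$ for the union of the $W_i$. The \emph{target} of $P_0$ is $C$, and the target of $P_i$ is $W_i$ for $i\ge1$. There are no edges between different cells. The rates and adjacencies are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Type & Arrival rate divided by $n$ & Adjacent types\\
\midrule
$V$ & $R^5$ & $C,\ W_1,\dots,W_K,\ B$\\
$C$ & $\nu_C=\frac18ce^c\log R$ & $V,\ P_0,\ B$\\
$W_i$ & $1$ & $V,\ W_1,\dots,W_K,\ P_i,\ B$\\
$P_0$ & $2\rho(1+\nu_C)e^{\nu_C}$ & $C,\ B'$\\
$P_i$, $i\ge1$ & $2\rho e^{w/K}$ & $W_i,\ B'$\\
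\midrule
$B$ & $\Lambda+J$ & all core types, $B,\ Z$\\
$Z$ & $\Lambda$ & $B$\\
$B'$ & $\Lambda+J\eta$ & all probe types, $B',\ Z'$\\
$Z'$ & $\Lambda$ & $B'$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Here $\nu=R^5+\nu_C+K$ is the total core rate of a cell, and
\[
w=\nu/2-\nu_C,\qquad \eta=\rho(K+c+3).
\]
The absolute constant $\rho>0$ is chosen so that the total probe rate of a cell is $\nu_P=K^{-2}$. In particular $\rho\le\eta\le2K\rho\le\nu_P$. Finally, for $p\ge3K$ and $d\ge200K$, let
\[
J=\Big\lfloor\min\Big\{\frac p{3K},\frac d{200K}\Big\}\Big\rfloor,
\]
and choose $\Lambda$ so that all rates sum to $d$. There are $J(2K+3)+4\le p$ types. Since $d-4\Lambda\le2KJ$,
\begin{equation}\label{eq:params}
\Lambda\ge d/5,\qquad \frac{\min\{p,d\}}{400K}\le J\le\frac\Lambda{20}.
\end{equation}

The construction combines three effects, which we describe informally.

First, \emph{the reservoirs act as budgets}. Agents of type $Z$ can be matched only with $B$, so only the surplus of $B$ over $Z$ is available to the cells. That surplus can be held in a thick pool, where it rescues core agents with an exponentially small failure probability. Failures in the cells are therefore almost free up to the budget and fully costly beyond it.

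Second, \emph{the probes create a holding cost}. To keep the probes within their budget, the planner must hold many $W$- and $C$-agents. But agents in the pool become critical at rate $1$, and one match saves at most one critical agent. So the core pool of a cell cannot average much more than $\nu n/2$. This leaves room for only about $cn$ agents of type $V$.

Third, \emph{these few $V$-agents must form a cover}. A critical $C$-agent needs a compatible $V$-agent in the pool, and the planner does not know which $C$-agent will be next.

\subsection{Analysis of the Reserve Algorithm}

Theorem \ref{thm:main}(i) is attained by Algorithm \ref{alg:reserve}. It repeatedly collects a large batch of $V$-agents, selects the best cover among them, and disposes of the rest. Collection is so brief that it hardly affects the average pool size.

To \emph{abandon} an agent is to ignore it from then on. We count it as lost and omit it from the pool. The algorithm runs in epochs of length $e^d$ and abandons everyone at the end of each epoch. Time is measured from the start of the epoch. During $[0,R]$ it does nothing. At time $R$ it abandons all probes, marks all $V$-agents as \emph{released}, and starts applying the rules below.

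\begin{algorithm}[ht]
\caption{Reserve Algorithm (rules 1--3 apply in each cell; ties are broken uniformly)}
\label{alg:reserve}
\begin{enumerate}
\item \textbf{Selection.} Let $t_j=R+jR^{-2}$. For $j\ge1$, the $V$-agents arriving in $(t_j-R^{-4},t_j]$ form a \emph{batch}. All other $V$-agents are released on arrival. At time $t_j$, choose at most $cn$ remaining members of the batch so as to maximize the number of $C$-agents in the pool that have a neighbor among them. They form the new \emph{reserve}. Release the rest of the batch and the old reserve.
\item \textbf{Core.} Match a critical $C$-agent with a neighbor in the reserve. Match a critical $V$-agent with a $W$-neighbor. Match a critical $W$-agent with a released $V$-neighbor if it has one, and otherwise with a $W$-neighbor. A critical agent with no such partner makes a \emph{request} to $B$.
\item \textbf{Probes.} When a probe arrives, match it with a compatible target in the pool if possible. When a target arrives, match it with a compatible waiting probe if possible. A critical probe makes a request to $B'$. A target taken by a probe is replaced, for rules 1 and 2 only, by a \emph{ghost} whose remaining lifetime and unexamined compatibilities are simulated. Ghosts make no requests. A real agent paired with a ghost makes a request to $B$.
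\item \textbf{Reservoirs.} An agent making a request to $B$ \emph{tries} $B$. A critical $Z$-agent tries $B$. A critical $B$-agent tries $B$ if the pool has more $B$-agents than $Z$-agents, and otherwise tries $Z$. An agent that tries a type is matched with a neighbor of that type if it has one. Otherwise the agent is abandoned, together with one other agent of that type if any is present. The same rules govern $(B',Z')$.
\end{enumerate}
\end{algorithm}

Selection is the only step that optimizes over the graph. We show in Appendix \ref{app:upper} that it keeps both streams of requests within their budgets.

\subsection{Analysis of Local and Stable Algorithms}

Call a set of $V$-agents a \emph{good cover} of a set of $C$-agents if it has at most $sn$ members and all but at most $4s^2n$ of the $C$-agents have a neighbor in it. For comparison, a set of this size chosen without looking at the graph leaves of order $n\log R$ living $C$-agents uncovered. The next proposition applies to all online algorithms.

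\begin{proposition}\label{prop:force}
In the network of Section \ref{sec:network}, let $m$ and $T$ be sufficiently large, and suppose that $L^{\rm alg}(m,T)\le\rho J/d$. Then there are a cell and a time $t\in[1,T]$ such that, with probability at least $1/(2s)$, the $V$-agents of that cell in $\cS_t$ form a good cover of its living $C$-agents.
\end{proposition}

Good covers exist, but they cannot be followed by small steps while the graph is gradually redrawn (Lemma \ref{lem:gap}). A local or stable algorithm with small loss would follow them in this way. This contradiction gives Theorem \ref{thm:main}(ii).

\subsection{Comparison of Local and Optimal Algorithms}

The lower bound in Theorem \ref{thm:main} has the largest possible order.

\begin{proposition}\label{prop:split}
For every network with $p$ types and every $d>0$, there is a local algorithm, Split Greedy, such that $\oL^{\rm split}\le\uL^{\rm alg}+2p/d$ for every online algorithm. Split Greedy has radius $1$, matches only at arrivals, and uses no departure information.
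\end{proposition}

Let $L^{\rm loc}$ and $L^{\rm opt}$ be the infima of $\oL^{\rm alg}$ over local algorithms and over all online algorithms. Theorem \ref{thm:main} and Proposition \ref{prop:split} immediately give the following.

\begin{corollary}\label{cor:price}
For all sufficiently large $p$ and $d$,
\[
\frac\delta2\min\Big\{1,\frac pd\Big\}\ \le\ \sup\big(L^{\rm loc}-L^{\rm opt}\big)\ \le\ 2\min\Big\{1,\frac pd\Big\},
\]
where the supremum is over networks with at most $p$ types, at density $d$.
\end{corollary}

We add two remarks. First, in the networks of Theorem \ref{thm:main}, Split Greedy is within a constant factor of the best local algorithm. No local use of patience or departure information changes the order of the loss, whereas global optimization makes it exponentially small. This is the opposite of the homogeneous ranking.

Second, the exponent in Theorem \ref{thm:main}(i) is optimal up to a constant factor. As in \citet{ALO}, an agent has probability at least $e^{-d}/(d+1)$ of never being living at the same time as a compatible agent.

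\section{Related Works}
\label{sec:related}

\paragraph{Sparse Dynamic Matching}
Our model is that of \citet{ALO} and \citet{DH}, with an arbitrary graph of types. \citet{KZ} treat two-sided markets, and \citet{BBKZ} treat other lifetime distributions. \citet{AAGK} and \citet{ANS} identify settings in which greedy matching is asymptotically optimal. \citet{AJM} study periodic maximum matchings in heterogeneous pools, and \citet{ABJM} study priorities. These papers analyze particular algorithms or show that simple ones perform well. We know of no earlier separation between all local algorithms and the online optimum in this model.

\paragraph{Matching Queues with Abandonment}
When types determine compatibility, the state is a vector of queue lengths. \citet{HWX} approach a fluid benchmark in large markets under a general position condition, and \citet{ANNS} obtain half of the omniscient reward with static priorities. The closest construction to ours is due to \citet{YV}, who prove that the optimal throughput is NP-hard to approximate. They encode vertex cover in the graph of types, using a reserve of suppliers and a calibrated surplus. Their hardness comes from a growing, adversarial set of types. Here the types stay fixed as $m\to\infty$, and the difficulty lies in the random compatibilities between individuals. Our bound needs no complexity assumption, but it applies to restricted classes of algorithms.

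\paragraph{Limits of Local Algorithms}
On static graphs of bounded degree, local algorithms find nearly maximum matchings \citep{NO}. The obstruction in this paper arises from having to prepare for unknown departures. \citet{GS} introduced the overlap gap method to rule out local algorithms for independent sets. It was extended to several solutions by \citet{RV}, to correlated instances by \citet{CGPR}, and to paths of instances by \citet{GJW} and \citet{Wein}. Lemma \ref{lem:gap} applies this established method, together with the positive correlation idea of \citet{HS}. Lemma \ref{lem:exists} combines a second moment with concentration, following \citet{Frieze}. Definition \ref{def:stable} is a dynamic analogue of average sensitivity \citep{VY}.

\section{Conclusion and Discussion}
\label{sec:conclusion}

Local algorithms can be exponentially far from optimal in heterogeneous dynamic matching, and their worst-case excess loss is $\Theta(\min\{1,p/d\})$. An ODE may describe a given local rule exactly, but optimizing over such rules need not approach the optimal loss.

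The result has three limitations. Our networks are calibrated, their type frequencies depend on $d$, and the constants are extremely large, so we make no claim about any actual exchange. The theorem does not decide whether local algorithms are exactly optimal at fixed $d$ in the homogeneous market or in the network of \citet{DH}. Finally, the selection step uses exhaustive search. We do not know whether a polynomial-time algorithm can attain exponentially small loss in our networks. An overlap gap does not by itself rule this out \citep{LS}.

\appendix
\section{Proofs}

The constant $R$ is taken large enough for finitely many inequalities that involve only $R$ and absolute constants. The network is then fixed, and $n\to\infty$. ``With high probability'' means with probability $1-o(1)$ in this limit.

A \emph{random $N\times M$ matrix} has independent entries, each equal to $1$ with probability $1/n$ and to $0$ otherwise. Rows represent $C$-agents and columns represent $V$-agents. A set of columns \emph{covers} a row if the row has a $1$ in one of those columns.

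\subsection{Proof of Theorem \ref{thm:main}(i)}
\label{app:upper}

\begin{lemma}\label{lem:exists}
Let $N\le2\nu_Cn$ and $M\ge Rn/2$. With high probability, uniformly in $N$ and $M$, a random $N\times M$ matrix has a set of at most $cn$ columns that covers all but $R^{-1/5}n$ rows.
\end{lemma}

\begin{proof}
Let $\sigma=\lfloor cn\rfloor$, $b=\lfloor R/(2c)\rfloor$, and $q=(1-1/n)^\sigma=e^{-c}+o(1)$. Fix $\sigma$ disjoint blocks of $b$ columns. Let $Y$ count the sets that consist of one column from each block and cover every row.

Two such candidate sets with $j$ common columns both cover a given row with probability $1-2q+q^{2-j/\sigma}$. By convexity in $j\in[0,\sigma]$,
\[
\frac{1-2q+q^{2-j/\sigma}}{(1-q)^2}\le1+\frac j\sigma\cdot\frac q{1-q}.
\]
The choice of $\nu_C$ gives $Nq/(\sigma(1-q))\le\frac12\log R$ for large $n$. For two independent uniform candidates, $j$ is binomial with parameters $\sigma$ and $1/b$. Hence
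\[
\frac{\E Y^2}{(\E Y)^2}\le\E R^{j/2}\le\exp(\sigma\sqrt R/b)\le\exp(3c^2n/\sqrt R),
\]
and so $\P(Y>0)\ge\exp(-3c^2n/\sqrt R)$.

Let $u^*$ be the least number of rows left uncovered by $\sigma$ columns. Changing one row changes $u^*$ by at most $1$. The bounded differences inequality gives $\P(u^*=0)\le\exp(-2(\E u^*)^2/N)$. Comparing the two bounds yields $\E u^*\le c\sqrt{3\nu_C}\,R^{-1/4}n\le\frac12R^{-1/5}n$. A second application of the inequality finishes the proof.
\end{proof}

We now analyze one epoch in five parts. Parts 2--4 concern a single cell.

\paragraph{Part 1: Conventions.}
We may let each ghost use the true lifetime and true core compatibilities of the agent it replaces, since this does not change the law of the process. The core, with ghosts included, then evolves as if there were no probes. In particular, the indices $i$ of the $W$-agents are independent, uniform, and independent of the core process.

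Reveal $V$--$C$ compatibilities on arrival, and all others when the algorithm examines them. A probe--target pair is examined only when its later member arrives. Every other pair, apart from $V$--$C$ pairs, is examined only when one member is about to leave. Each of these examinations therefore succeeds with probability $1/n$, independently of the past.

We use finitely many counting processes, each with $O(n)$ expected jumps in the epoch. By Doob's inequality, with high probability each stays within $n^{2/3}$ of its compensator throughout the epoch. We work on this event and on finitely many other events of high probability specified below. All $o(n)$ terms are uniform over the epoch.

Two consequences will be used repeatedly. By Gr\"onwall's inequality, the number of living agents of type $i$ from this epoch is $\nu_i(1-e^{-t})n+o(n)$. Also, a process that starts below a level and has nonpositive drift above that level never exceeds it by more than $o(n)$. To see this, consider the last time it was below the level. The same holds with the directions reversed. Below, $[a,b]$ is any subinterval of $[R,e^d]$.

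\paragraph{Part 2: The sizes of the core pools.}
Let $X_V,X_C,X_W$ count the core agents, including ghosts. Their sum $X$ is at least $\nu n/2$ at time $R$ and has drift at least $\nu n-2X$. Hence $X\ge\nu n/2-o(n)$. Since $X_C\le\nu_Cn+o(n)$ and $X_V\le R^5n+o(n)$,
\begin{equation}\label{eq:XW}
X_W\ge wn-X_V-o(n)\ge Kn/3 .
\end{equation}
Critical $V$- and $W$-agents therefore fail to find a partner at total rate at most $2Ke^{-K/4}n$.

Let $Y\le2R^5n$ be the number of released agents. Critical $W$-agents remove them at rate
\[
X_W\big(1-(1-1/n)^Y\big)\ge\frac{Kn}3\cdot\frac{Y/n}{1+Y/n}\ge\frac{R^6}9Y .
\]
At most $R^5n(1+b-a)+o(n)$ agents of type $V$ are present at some time in $[a,b]$. Thus $\int_a^bY\,dt\le9n(1+b-a)/R+o(n)$. A batch has at most $Rn+o(n)$ members and is held for time $R^{-4}$ in each cycle of length $R^{-2}$. The reserve has at most $cn$ members. Altogether,
\begin{equation}\label{eq:XV}
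\int_a^bX_V\,dt\le(c+10/R)(1+b-a)n+o(n).
\end{equation}

\paragraph{Part 3: Coverage by the reserve.}
Fix $j\ge1$. Batch members before selection, and $C$-agents, leave the core only when their own lifetimes end. So the batch and the set of $C$-agents at time $t_j$ are determined by arrivals and lifetimes alone. Given these, their compatibilities form a random $N\times M$ matrix, with $N\le2\nu_Cn$ and $Rn/2\le M\le2Rn$ with high probability. By Lemma \ref{lem:exists}, the new reserve leaves at most $R^{-1/5}n$ of these $C$-agents uncovered. By the law of large numbers, the squared column sums add up to at most $10R\nu_C^2n$ with high probability.

During $[t_j,t_{j+1})$ the reserve loses a member only when that member or a $C$-agent becomes critical. It therefore loses at most $2\nu_CR^{-2}n$ members. By the Cauchy--Schwarz inequality, these members cover at most $(20\nu_C^3/R)^{1/2}n$ rows. At most $2\nu_CR^{-2}n$ new $C$-agents arrive. Throughout the cycle, the number of uncovered $C$-agents is thus at most
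\[
\big(R^{-1/5}+(20\nu_C^3/R)^{1/2}+2\nu_CR^{-2}\big)n\le n/4 .
\]
This bounds the rate at which critical $C$-agents fail to find a partner. The initial cycle $[t_0,t_1)$ adds at most $2\nu_CR^{-2}n$ such failures.

\paragraph{Part 4: Probes and the two budgets.}
Let $Q_i$ count the waiting $P_i$-agents. Let $F$ be $2\sum_iQ_i$ plus the number of ghosts. Then $F(R)=0$, and $F$ has drift at most $2\nu_Pn-F$. Hence $F\le2\nu_Pn+o(n)$. Each ghost causes at most one request, so ghosts cause at most $2\nu_P(1+b-a)n+o(n)$ requests in $[a,b]$. Together with Parts 2 and 3, this gives
\begin{equation}\label{eq:budget1}
\#\{\text{requests to $B$ from the cell in }[a,b]\}\le(b-a)n+n .
\end{equation}

With high probability the set of $W$-agents in the core takes $O(n)$ values during the epoch. By Part 1, Hoeffding's inequality and a union bound, each index $i$ always accounts for $X_W/K+o(n)$ of them. Subtracting ghosts and using \eqref{eq:XW}, there are at least $(wn-X_V)/K-3\nu_Pn$ real $W_i$-agents. Since $\nu_Ce^{-R}<\nu_P$, there are also at least $(\nu_C-3\nu_P)n$ real $C$-agents. So probes join the waiting lists at rates at most
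\[
2\rho(1+\nu_C)e^{3\nu_P}n\quad\text{for }P_0,\qquad
2\rho\,e^{X_V/(Kn)+3\nu_P}n\quad\text{for }P_i,\ i\ge1 .
\]

Let $\mu_0=\nu_C$, and let $\mu_i=1$ for $i\ge1$. Waiting $P_i$-agents leave at rate
\[
Q_i+\mu_in\big(1-(1-1/n)^{Q_i}\big)\ge(1+\mu_i)(1-\nu_P)Q_i ,
\]
and they make requests at rate $Q_i$. The number that leave during $[a,b]$ is at most $Q_i(a)$ plus the number that join. Summing over $i$, the number of requests is at most
\[
\nu_Pn+(1+5\nu_P)\rho n\int_a^b\big(2+Ke^{X_V/(Kn)}\big)dt+o(n).
\]
For $0\le x\le2R^5$ we have $Ke^{x/K}\le K+x+x^2/K\le K+x+4/R$. Also,
\[
(1+5\nu_P)(K+2+c+14/R)<K+c+3 .
\]
Using \eqref{eq:XV} and $\eta+\nu_P<1$, we obtain
\begin{equation}\label{eq:budget2}
\#\{\text{requests to $B'$ from the cell in }[a,b]\}\le\eta(b-a)n+n .
\end{equation}

\paragraph{Part 5: The reservoirs and the loss.}
Consider $(B,Z)$ and put $\beta=J$. The argument for $(B',Z')$ is the same with $\beta=J\eta$. By \eqref{eq:budget1} and \eqref{eq:budget2}, the reservoir receives at most $\beta(b-a)n+Jn$ requests in $[a,b]$.

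Let $X_B,X_Z$ be its pool sizes, and let $\tau$ be the first time from $R$ on at which either is below $\Lambda n/3$. Before $\tau$, every try removes the trying agent and one agent of the tried type, whether or not it succeeds. Write $\Sigma=X_B+X_Z$ and $\Delta=X_B-X_Z$. At time $R$ we have $\Sigma\ge\Lambda n$ and $-o(n)\le\Delta\le Jn+o(n)$. Up to time $\tau$ the following hold.
\begin{itemize}
\item While $\Sigma<\Lambda n$, critical agents reduce $\Sigma$ at rate at most $2\Lambda n$, and arrivals increase it at rate $(2\Lambda+\beta)n$. After subtracting requests, $\Sigma\ge(\Lambda-J)n-o(n)$.
\item While $\Delta\le0$, critical agents leave $\Delta$ unchanged, and arrivals give it drift $\beta n$. After subtracting requests, $\Delta\ge-Jn-o(n)$.
\item While $\Delta>0$, its drift is at most $\beta n-2X_B<0$. Hence $\Delta\le Jn+o(n)$.
\end{itemize}
By \eqref{eq:params}, both pool sizes remain at least $0.45\Lambda n-o(n)$. So with high probability $\tau$ does not occur in the epoch.

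Before $\tau$, each try fails with conditional probability at most $e^{-\Lambda/4}$. Each agent tries at most once, and a failure loses two agents. The only other losses occur by time $R$ or at the end of the epoch, and their expected number is at most $(R+1)m$. The exceptional events contribute $o(m)$, by the Cauchy--Schwarz inequality applied to the Poisson number of arrivals. Since the epochs are identically distributed,
\[
\oL^{\rm reserve}\le2e^{-\Lambda/4}+(R+1)e^{-d}\le e^{-d/21}
\]
for all $d$ above an absolute constant. \qed

\subsection{Proof of Proposition \ref{prop:force}}

Let $x_V,x_C,x_W$ be the expected pool sizes of the core types, divided by $n$ and averaged over the cells and over $t\in[0,T]$. Let $y$ be the same average for the $C$-agents in the pool that have no $V$-neighbor in the pool. Let $gnJT$ be the expected number of core agents that, by time $T$, perish or are matched with $B$. Let $g'nJT$ be the expected number of probes that perish or are matched with $B'$. Here $o(1)$ refers to $m,T\to\infty$ and is uniform over algorithms.

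\paragraph{Part 1: Budgets.}
Every matched $Z$-agent uses a $B$-agent. So the number of $B$-agents matched with core agents is at most the number of $B$-arrivals, minus the number of $Z$-arrivals, plus the number of $Z$-agents that perish or remain at time $T$. At most $\Lambda n$ remain in expectation. By assumption, at most $\rho nJT$ agents of all types perish in expectation. The same reasoning applies to $(B',Z')$. Hence
\begin{equation}\label{eq:g}
g\le1+\rho+o(1),\qquad g'\le\eta+\rho+o(1)=\rho(K+c+4)+o(1).
\end{equation}

\paragraph{Part 2: Probes.}
Suppose a probe arrives when the pool holds $X$ of its targets, and its targets arrive at rate $\mu n$. Compatible targets then arrive at rate $\mu$. With conditional probability $(1-1/n)^X/(1+\mu)$, the probe has no compatible target in the pool and its lifetime ends before one arrives. Such a probe is counted in $g'$ unless it is still living at time $T$. Jensen's inequality and $e^z\ge1+z$ give
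\[
g'\ge K\rho e^{(w-x_W)/K}+2\rho e^{\nu_C-x_C}-o(1)
\ge\rho\big[K+2+(w-x_W)+2(\nu_C-x_C)\big]-o(1).
\]
By \eqref{eq:g},
\begin{equation}\label{eq:probe}
(w-x_W)+2(\nu_C-x_C)\le c+2+o(1).
\end{equation}

\paragraph{Part 3: Critical agents.}
Because the algorithm is online, each agent in the pool becomes critical at rate $1$. The expected number of critical core agents is therefore $(x_V+x_C+x_W)nJT$. Each is counted in $g$, matched with a probe, or matched with another core agent. Almost surely no two agents are critical together, and the number of matches within the cores is at most half the number of core arrivals. Thus
\[
x_V+x_C+x_W\le\nu/2+g+\nu_P .
\]
A critical $C$-agent without a $V$-neighbor cannot be matched within the core, so $y\le g+\nu_P$. Recall that $\nu/2=w+\nu_C$. Combining these bounds with \eqref{eq:g} and \eqref{eq:probe} gives, for large $m$ and $T$,
\begin{equation}\label{eq:tight}
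x_V+(\nu_C-x_C)\le c+4=s-1,\qquad y\le2 .
\end{equation}

\paragraph{Part 4: Choosing a cell and a time.}
Choose a cell and $t\in[0,T]$ uniformly. A cell has at most $\nu_Cn$ living $C$-agents in expectation, so $x_C\le\nu_C$. By \eqref{eq:tight} and Markov's inequality, its $V$-pool has at most $sn$ members with probability at least $1/s$.

The expected number of its living $C$-agents with no neighbor in the $V$-pool is at most $(y+\nu_C-x_C)n\le(s+1)n$. This number exceeds $4s^2n$ with probability at most $1/(3s)$. So the $V$-pool is a good cover with probability at least $2/(3s)$. Discarding $t<1$ costs at most $1/T$, and the proposition follows by averaging. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

A good cover of a matrix is a set of at most $sn$ columns that leaves at most $4s^2n$ rows uncovered.

\begin{lemma}\label{lem:gap}
Let $N\ge\nu_Cn/2$, $sn\le M\le2R^5n$ and $1/n\le\varepsilon\le1$. Let $G$ be a random $N\times M$ matrix, and obtain $G'$ by redrawing each row independently with probability $\varepsilon$. Let $\cA$ be a set of matrices, and let $f$ assign a good cover to each matrix in $\cA$. If $n$ exceeds an absolute constant, then
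\[
\P(G\in\cA)^2\le\P\big(G,G'\in\cA,\ |f(G)\sd f(G')|>n\big)+e^{-\varepsilon n}.
\]
\end{lemma}

\begin{proof}
Let $H=2\lceil1/\varepsilon\rceil\le4/\varepsilon$. Iterate the redrawing step to obtain a stationary reversible chain $G^0,\dots,G^H$. Call a step \emph{smooth} if both of its matrices lie in $\cA$ and their images under $f$ have symmetric difference at most $n$. Let $\theta$ be the probability that a given step is smooth, and let $F$ be the event that all $H$ steps are smooth.

The transition kernel restricted to smooth steps defines a self-adjoint operator $Q$ on $L^2$ of the law of $G$. Since $H$ is even, the spectral theorem and Jensen's inequality give
\[
\P(F)=\langle1,Q^H1\rangle\ge\langle1,Q1\rangle^H=\theta^H .
\]
Given which rows are redrawn and the values of the other rows, $G$ and $G'$ are independent and identically distributed. Hence $\P(G,G'\in\cA)\ge\P(G\in\cA)^2$. It therefore suffices to prove $\P(F)\le e^{-4n}$, which gives $\theta\le e^{-\varepsilon n}$.

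Let $\sigma=\lfloor sn\rfloor$, $q=(1-1/n)^\sigma$, $k=10^5$ and $h=13$. For large $n$,
\begin{equation}\label{eq:Nq}
Nq\ge(1-o(1))\frac{c}{16e^5}\,n\log R\ge\frac{s}{2500}\,n\log R .
\end{equation}
If $G^i\in\cA$, enlarge $f(G^i)$ to a set $S^i$ of exactly $\sigma$ columns by adding the unused columns of smallest index. This is still a good cover. On sets of size $\sigma$, use the metric ${\rm dist}(S,S')=|S\setminus S'|$. Adding one column to a set moves its enlargement by distance at most $1$. Passing through $f(G^i)\cap f(G^{i+1})$ shows that ${\rm dist}(S^i,S^{i+1})\le n$ on $F$.

We use the following bound. If $Y$ is a sum of independent indicators with mean at least $\mu$, then
\begin{equation}\label{eq:chernoff}
\P(Y\le z)\le e^z\,\E e^{-Y}\le e^{z-0.6\mu}.
\end{equation}
In the two cases below, the $O(1)$ terms do not depend on $R$.

\emph{Case 1: ${\rm dist}(S^0,S^H)\le khn$.}
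Condition on $G^0\in\cA$. The number of sets within distance $khn$ of $S^0$ is at most
\[
2^\sigma\sum_{i\le khn}\binom Mi\le\exp\big(n[5kh\log R+O(1)]\big).
\]
Each row is independently redrawn at least once with probability at least $1-e^{-2}>5/6$. A redrawn row is left uncovered by a fixed set with probability $q$. By \eqref{eq:chernoff}, a fixed set is a good cover of $G^H$ with probability at most $\exp(4s^2n-Nq/2)$. By \eqref{eq:Nq}, the probability that $F$ holds in this case is at most
\[
\exp\big(n[(5kh-s/5000)\log R+O(1)]\big)\le\exp\big(n[-\log R+O(1)]\big).
\]

\emph{Case 2: ${\rm dist}(S^0,S^H)>khn$.}
For $\ell=1,\dots,k$, let $i_\ell$ be the first index with ${\rm dist}(S^0,S^{i_\ell})\ge\ell hn$, and put $S_\ell=S^{i_\ell}$. On $F$ this distance is less than $(\ell h+1)n$. So the sets $S_\ell$ have pairwise distances at least $(h-1)n$, and their union has at most $\sigma+k(kh+1)n\le2sn$ elements. The number of choices of indices and sets with these two properties is at most
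\[
(H+1)^k\,2^{2skn}\sum_{i\le2sn}\binom Mi\le\exp\big(n[10s\log R+O(1)]\big).
\]

Fix one such choice and one row. Let $E_\ell$ be the event that $S_\ell$ does not cover this row in $G^{i_\ell}$, so that $\P(E_\ell)=q$. For $\ell'\ne\ell$, the entries of the row in $G^{i_{\ell'}}$ on the columns $S_{\ell'}\setminus S_\ell$ are independent of $E_\ell$, whether or not the row was redrawn in between. Hence
\[
\P(E_\ell\cap E_{\ell'})\le qe^{-(h-1)}\le q/k .
\]
By the Bonferroni inequality, $\P(\bigcup_\ell E_\ell)\ge kq/2$. Different rows evolve independently. If each $S_\ell$ is a good cover of $G^{i_\ell}$, then $\bigcup_\ell E_\ell$ occurs for at most $4ks^2n$ rows. By \eqref{eq:Nq} and \eqref{eq:chernoff}, this has probability at most
\[
\exp(4ks^2n-0.3kNq)\le\exp\big(n[-12s\log R+O(1)]\big).
\]
A union bound shows that $F$ holds in this case with probability at most $\exp(n[-2s\log R+O(1)])$.

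For large $R$, the two cases together have probability at most $e^{-4n}$.
\end{proof}

We now show that every algorithm in Theorem \ref{thm:main}(ii) has $\uL^{\rm alg}\ge\rho J/d$. By \eqref{eq:params}, this proves the claim for any $\delta\le\rho/(400K)$. Suppose instead that $L^{\rm alg}(m,T)\le\rho J/d$ along a sequence with $m,T\to\infty$.

\paragraph{Part 1: The embedded covering problem.}
Take the cell and the time $t\ge1$ from Proposition \ref{prop:force}. Let the columns of $G$ be the $V$-agents of this cell that are living at time $t$. Let the rows be its $C$-agents that arrived in $(t-1,t]$ and are living at time $t$. The entries record compatibility.

Let $\cG$ be the $\sigma$-field generated by all other randomness: arrivals, types, lifetimes, the remaining compatibilities, clocks and seeds. Given $\cG$, the matrix $G$ is a random $N\times M$ matrix, and the cell's $V$-pool at time $t$ is a function $f(G)$. The variables $N$ and $M$ are Poisson with means $(1-e^{-1})\nu_Cn$ and $(1-e^{-t})R^5n$. So the $\cG$-measurable event
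\[
\cE=\{\nu_Cn/2\le N\le\nu_Cn,\ \ sn\le M\le2R^5n\}
\]
has high probability, uniformly in $t$. For large $m$,
\begin{equation}\label{eq:success}
\P\big(\cE\text{ holds and }f(G)\text{ is a good cover of }G\big)\ge\frac1{3s}.
\end{equation}

\paragraph{Part 2: Stable algorithms.}
Let $G^a$ be $G$ with row $a$ redrawn. Compare both $G$ and $G^a$ with a third market in which all compatibilities of $a$ are redrawn afresh. The triangle inequality gives
\[
\E\sum_a|f(G)\sd f(G^a)|\le2mI(m).
\]
Passing from $G$ to $G'$ one row at a time then gives $\E|f(G)\sd f(G')|\le2\varepsilon mI(m)$.

On $\cE$, apply Lemma \ref{lem:gap} conditionally on $\cG$. Let $\cA$ be the set of matrices for which $f$ returns a good cover, and take $\varepsilon=\log(18s^2)/n$. By \eqref{eq:success} and the inequalities of Jensen and Markov,
\[
\frac1{9s^2}\le\frac{2\varepsilon mI(m)}n+\frac1{18s^2},
\qquad\text{so}\qquad
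I(m)\ge\frac{m}{36s^2\log(18s^2)\,d^2}.
\]
For a sufficiently small absolute constant $\delta$, this contradicts $I(m)\le\delta m/d^2$.

\paragraph{Part 3: A regularity event.}
Now let the algorithm be local with parameters $r$ and $\zeta$. Let $\cU$ be the set of agents living at some time in $(t-1,t]$, and let $\Gamma$ be the full compatibility graph on $\cU$. Let every clock run throughout this interval; rings of agents outside the pool have no effect. A \emph{chain} is a sequence of distinct agents that have events at increasing times in $(t-1,t]$, with consecutive agents at $\Gamma$-distance at most $2r$.

Put $D=6d+4$, $\kappa=\zeta/(10r\log D)$ and $\ell_0=\lceil\kappa\log m\rceil$. Call the configuration \emph{regular} if
\begin{itemize}
\item[(a)] for every $\ell\ge0$, every ball of radius $\ell$ in $\Gamma$ has at most $D^\ell\log m$ agents;
\item[(b)] there is no chain of $\ell_0$ agents.
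\end{itemize}
We claim that this has high probability, uniformly in $t$. The size of $\cU$ is Poisson with mean at most $2m$, so we may assume $|\cU|\le3m$. Condition on $|\cU|$, on the types, and on which members arrived by time $t-1$. Then $\Gamma$ has independent edges of probability at most $d/m$, and it is independent of the event times in $(t-1,t]$. These event times are independent across agents and have intensity at most $r+2$ for each agent.

For (a), explore a ball one layer at a time. If it has at most $z$ agents, where $z\ge\log m$, the next layer is dominated by a binomial variable of mean at most $3dz$. This exceeds $(D-1)z$ with probability at most $\exp(3(e-1)dz-(D-1)z)\le m^{-3}$. A union bound over centers and radii proves (a).

For (b), a ball of radius $2r$ is dominated by the first $2r$ generations of a branching process with ${\rm Bin}(\lfloor3m\rfloor,d/m)$ offspring. The moment generating functions of the successive total sizes satisfy $\phi_0(u)=e^u$ and $\phi_{\ell+1}(u)\le\exp(u+3d(\phi_\ell(u)-1))$. They are thus bounded uniformly in $m$ for every fixed $u>0$. So for every fixed $\gamma>0$, with high probability all balls of radius $2r$ have at most $\gamma\log m$ agents. Given such a graph, the expected number of chains of $\ell_0$ agents is at most
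\[
3m\,\frac{\big(\gamma(r+2)\log m\big)^{\ell_0}}{\ell_0!}\le3m\Big(\frac{e\gamma(r+2)}\kappa\Big)^{\ell_0}.
\]
This tends to $0$ when $\gamma$ is small enough, which proves the claim.

\paragraph{Part 4: Local algorithms.}
At most $m^{1-\zeta}+1$ bits are broadcast during $(t-1,t]$. For each possible string $\omega$, let $f_\omega(G)$ be the cell's $V$-pool at time $t$ when these broadcasts are replaced by $\omega$. Given $\cG$, let $\cA_\omega$ be the set of matrices for which the configuration is regular and $f_\omega$ returns a good cover.

Fix $\omega$ and $G,G'\in\cA_\omega$, with graphs $\Gamma$ and $\Gamma'$. All rows correspond to agents who arrive after $t-1$. The two runs therefore agree up to time $t-1$ and have the same public record up to time $t$.

Let $U_0$ be the set of endpoints of the edges on which $\Gamma$ and $\Gamma'$ differ. At time $t-1$, mark every agent within $\Gamma$-distance $r$ of $U_0$. Then process the events in order. If the $\Gamma$-ball of radius $r$ around the agent having the event contains a marked agent, mark that whole ball.

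By induction, every unmarked agent has the same memory and the same pool status in both runs. Indeed, if the ball contains no marked agent, then both runs read the same data and act identically. Otherwise each run changes only agents in its own ball. The $\Gamma$-ball is now marked. Any further agent of the $\Gamma'$-ball is within $\Gamma$-distance $r$ of $U_0$, so it was marked at the start.

Trace a marked agent back through the events at which agents were first marked. No agent supplies two of these events, because its whole ball is marked after the first. These events therefore form a chain. By (b), every marked agent is within $\Gamma$-distance $r+2r\ell_0$ of $U_0$. By (a), applied to both graphs, each changed row contributes at most $2D\log m$ agents to $U_0$. Using (a) again, each changed row accounts for at most
\[
2D\log m\cdot D^{r+2r\ell_0}\log m\le2D^{3r+1}m^{\zeta/5}\log^2m\le m^{\zeta/3}
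\]
elements of $f_\omega(G)\sd f_\omega(G')$, for large $m$.

Take $\varepsilon=m^{-\zeta/2}$ and work on $\cE$. Except with probability $e^{-\varepsilon N/3}\le e^{-\varepsilon n}$, at most $2\varepsilon N$ rows are redrawn. For large $m$ we have $2\varepsilon Nm^{\zeta/3}\le n$. Lemma \ref{lem:gap} now gives
\[
\P(G\in\cA_\omega\mid\cG)^2\le2e^{-\varepsilon n}.
\]
The actual pool $f(G)$ equals $f_\omega(G)$ for the string $\omega$ that was actually broadcast. The probability in \eqref{eq:success} is therefore at most
\[
\P(\text{not regular})+2^{m^{1-\zeta}+2}\exp\Big(-\frac{m^{1-\zeta/2}}{2d}\Big)=o(1).
\]
This contradicts \eqref{eq:success} and completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:split}}

For an edge $\ell$ of $\cH$, let $a_{i\ell}\in\{0,1,2\}$ be the number of its ends at type $i$. Let $\Phi$ be the value of the linear program
\[
\max\ 2\sum_\ell f_\ell\quad\text{subject to}\quad\sum_\ell a_{i\ell}f_\ell\le\nu_i\ \text{ for all }i,\qquad f\ge0 .
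\]
Under any algorithm, the expected numbers of matches along the edges, divided by $nT$, are feasible. At most $m$ agents remain at time $T$ in expectation. Hence $\uL^{\rm alg}\ge1-\Phi/d$.

Take a basic optimal solution, which has at most $p$ positive coordinates. Split Greedy assigns each arrival of type $i$ to submarket $\ell$ with probability $a_{i\ell}f_\ell/\nu_i$. It abandons the unassigned agents, who form a fraction $1-\Phi/d$ of all arrivals. An assigned agent is matched on arrival with a compatible agent from the other end of its submarket, if one is waiting. For a loop the two ends coincide. Every three time units, all waiting agents are abandoned. This algorithm is local with $r=1$.

Within one period, the pool sizes of a submarket form a Markov chain with bounded jumps. Their drifts, divided by $n$, converge uniformly on bounded sets to Lipschitz functions. Doob's and Gr\"onwall's inequalities then show that the pool sizes, divided by $n$, converge in probability uniformly on $[0,3]$ to the solution of the corresponding ODE \citep{Kurtz}. For an edge that is not a loop, the ODE is
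\[
\dot x=f_\ell(e^{-y}+e^{-x}-1)-x,\qquad \dot y=f_\ell(e^{-x}+e^{-y}-1)-y,\qquad x(0)=y(0)=0 .
\]
Its solution has $x=y\le\log2$. For a loop, the ODE is $\dot x=2f_\ell(2e^{-x}-1)-x$, and again $x\le\log2$. Expectations converge as well, because the pools are dominated by the Poisson number of arrivals.

In each period, a submarket thus loses in expectation at most $(6\log2+o(1))n$ agents who perish and $(2\log2+o(1))n$ who are abandoned at the end. Therefore
\[
\oL^{\rm split}\le1-\frac\Phi d+\frac{8\log2}3\cdot\frac pd\le\uL^{\rm alg}+\frac{2p}d . \qed
\]

\end{document}
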